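# Peeling the Training Sample: False Alarm Guarantees for Arbitrary Detectors

Claude

*Autonomous unpublished manuscript*

## Abstract

The user of a detector trained on mundane data needs to know how much mundane traffic it will flag. For an arbitrary training algorithm, known methods guarantee a fixed rate $\alpha$ to within $\epsilon$, with confidence $1-\delta$, by withholding on the order of $\ln(1/\delta)/\epsilon^2$ training points. We show that $\ln(1/\delta)/\epsilon$ points suffice when they are chosen adaptively.

The method, **peeling**, repeatedly deletes a random point that raises no leave-one-out alarm, and then mixes the resulting detectors at random. For independent, identically distributed data and any symmetric training algorithm, $K$ deletions give full conformal prediction a training-conditional false alarm rate of at most $1-(1-\alpha)\delta^{1/K}$, with probability at least $1-\delta$. No stability is assumed. The underlying inequality applies to leave-one-out cross-validation with any loss in $[0,1]$.

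Peeling preserves detections that are sufficiently near certain. It also loses little power whenever the original false alarm rate fluctuates by much less than $1/K$. For large samples, its number of deletions is optimal among all procedures that preserve near-certain detections, including the leading constant as $\delta\to0$. Some condition of this kind is necessary: when $\delta\le\epsilon^2$, preserving power to within $\epsilon$ on every problem requires on the order of $1/\epsilon^2$ additional points.

## 1 Introduction

We study the following problem. An algorithm receives a sample of transactions from a **mundane** process and builds a detector, which selects future transactions for investigation. Investigation is costly, so only a small fraction of the mundane traffic may be selected. The algorithm is arbitrary, and it may overfit. How much of the sample must be given up to guarantee that *the detector actually built* respects this budget?

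The problem arises from the prioritization system of Helman and Bhangoo [10]. Their detectors are trained on mundane data alone, by searching feature sets for one that scores well on the training sample. They rule out assessment against reserved evaluation data, and ask instead for measures that predict a detector's performance from the data that built it. They also prove that the search problem is NP-hard, so in practice the search is heuristic. A performance guarantee for such a system cannot rely on the search being stable, and it should reserve as little data as possible.

Full conformal prediction [17] uses all the data and meets the budget on average over training samples. Bian and Barber [4] showed, however, that it can fail badly on the particular sample in hand. Withholding $K$ transactions repairs this, up to a sampling error of order $1/\sqrt K$ [16]. We show that the error can be made of order $1/K$. In particular:

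1. Deleting $K$ adaptively chosen transactions turns leave-one-out estimates into a high-probability guarantee with slack $\ln(1/\delta)/K$. The guarantee holds for a random mixture of $K$ detectors, for independent, identically distributed data and any symmetric algorithm (Theorem 1).

2. If the leave-one-out estimate and the true loss both fluctuate by much less than $1/K$, the deletions barely change the distribution of the training sample, and so cost little power (Theorem 2).

3. For large samples and small $\delta$, no procedure that preserves near-certain detections can use an appreciably smaller $K$ (Theorem 3).

4. For a procedure that must preserve power on every problem, the order $1/\sqrt K$ cannot be improved at high confidence (Theorem 4).

Section 2 fixes the model and reviews earlier work. Section 3 constructs the peeled detector and states its guarantee. Section 4 assesses its power, and Section 5 gives the lower bounds. Section 6 lists open questions. Notation is collected in Appendix 1, and all proofs appear in Appendix 2.

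## 2 Summary of Theoretical Foundations

### 2.1 Rules and Their Losses

Transactions belong to a measurable space $S$. The mundane process $N$ and the **phenomenon** process $P$ are distributions on $S$. The training sample $DB$ consists of $n$ independent draws from $N$. Samples are unordered and may contain repetitions. We write $D+x$ and $T-z$ for the addition and removal of one transaction, and $N^j$ for the law of $j$ independent draws.

A **rule** is a measurable function $f(x;D)\in[0,1]$, the loss incurred on transaction $x$ after training on sample $D$. That $f$ ignores the order of $D$ is our only requirement on the training algorithm. The **true loss** and the **leave-one-out loss** are

$$\mu(D)=E_{Y\sim N}\,f(Y;D),\qquad a(T)=\frac1{|T|}\sum_{z\in T}f(z;T-z).$$

Only the second is observable. Three kinds of rule are of interest.

- *Alarms.* Here $f(x;D)$ is the probability that the detector flags $x$, and $\mu(D)$ is its **false alarm rate**. Its **power** is $\pi(D)=E_{X\sim P}f(X;D)$. One minus the expected power is its **miss probability**.
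- *Prioritization error.* Here $f(x;D)$ is the probability that the detector ranks $x$ above a transaction drawn from a surrogate model of $P$, with ties counting one half. Then $\mu(D)$ is the normalized prioritization error against the surrogate, in the sense of [10].
- *Supervised learning.* Here $x$ is a labeled example and $f(x;D)$ is the prediction loss.

A **procedure** is any map, possibly randomized, from $DB$ to an alarm function $S\to[0,1]$. Its false alarm rate and power are defined in the same way.

### 2.2 Budgeted Rules

Fix $0<\alpha<1$. A rule is **$\alpha$-budgeted** if $a(T)\le\alpha$ for every $T$. It is **exactly budgeted** if equality always holds.

Any scoring algorithm yields an exactly budgeted rule. Train on $G=D+x$ and score the members of $G$. Distribute a total weight of $\alpha|G|$ among them in decreasing order of score, giving each at most 1 and sharing equally among ties. Let $f(x;D)$ be the weight given to $x$.

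This is the smoothed **full conformal** rule [17]. It is a Class I detector in the terminology of [10], since it evaluates $x$ without seeing the rest of the stream. When transactions are covariate-response pairs, the unflagged responses form the conformal prediction set, and $1-\mu(D)$ is its training-conditional coverage.

A rule given only for samples of size $m$ is extended to a larger sample by averaging over all subsamples of size $m$. The extension has the same expected power. It remains budgeted, because $a(T)$ is then the average of $a(G)$ over the subsamples $G$ of size $m+1$.

### 2.3 Earlier Results

A budgeted rule satisfies $E\mu(D)\le\alpha$. Without further assumptions, $\mu(D)$ may nevertheless be close to 1 with probability close to $\alpha$ [4].

Earlier remedies are mainly of two kinds. The first assumes that the algorithm is stable, as in Kearns and Ron [12] for cross-validation and Liang and Barber [14] for conformal prediction. Stability is hard to verify from limited data [13].

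The second withholds data. Examples are split conformal prediction [2, 16], its cross-validated form [4], and progressive validation [5]. At fixed $\alpha$, these guarantees have slack of order at least $1/\sqrt K$ when each detector is deprived of at most $K$ transactions.

Our construction has three antecedents. Averaging over nested training samples appears in [5], and in the conversion of leave-one-out bounds to high-probability bounds by Aden-Ali et al. [1]. In both, the nesting is independent of the data. Removing correctly handled points underlies stable sample compression [7, 8], where the removal is assumed to leave the output unchanged. Finally, the weight in our proof is a sequential importance weight of the type introduced in [15].

## 3 The Peeled Detector

### 3.1 Constructing the Detector

Fix a rule $f$ and an integer $K$ with $1\le K\le n$, and put $m=n-K$. Start with $T_n=DB$. For $j=n,n-1,\dots,m+1$:

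- Give each $z\in T_j$ the weight $1-f(z;T_j-z)$.
- Delete one transaction, chosen with probability proportional to its weight, and call the result $T_{j-1}$. If all weights vanish, choose uniformly.

The **peeled detector** uses one of $T_m,\dots,T_{n-1}$, chosen uniformly and afresh for each transaction. For prioritization error, the choice is made for each stream to be ranked. Its true loss is

$$\mu_{\rm peel}=\frac1K\sum_{j=m}^{n-1}\mu(T_j).$$

For a full conformal rule, each deletion needs one run of the training algorithm. Evaluating a transaction costs the same as it did before peeling.

### 3.2 Theoretical Results

Probabilities below are over $DB$ and the deletions.

**Theorem 1:** For every rule and every $N$,

$$E\prod_{j=m+1}^{n}\frac{1-a(T_j)}{1-\mu(T_{j-1})}\le1, \tag{1}$$

where the product is zero if any numerator is zero. Consequently, for $0<\delta<1$, with probability at least $1-\delta$,

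$$\mu_{\rm peel}\ \le\ 1-\Big(\delta\prod_{j=m+1}^{n}\big(1-a(T_j)\big)\Big)^{1/K}\ \le\ \max_{m<j\le n}a(T_j)+\frac{\ln(1/\delta)}K. \tag{2}$$

**Proof:** Given in Appendix 2, part I.

The reason for the rate is as follows. A test set of size $K$ on which there are no errors certifies a loss of order $1/K$. Peeling manufactures such a test set by selection. The selection makes an error-free record more likely, but only by the observable factor $1/(1-a(T_j))$ at each step. Correcting for these factors introduces no further sampling error.

**Corollary 1:** If $f$ is $\alpha$-budgeted, then for every $N$ and every $\beta\in(\alpha,1)$,

$$Pr\{\mu_{\rm peel}\ge\beta\}\le\Big(\frac{1-\beta}{1-\alpha}\Big)^K.$$

In particular, $K=\lceil\ln(1/\delta)/\epsilon\rceil$ gives $\mu_{\rm peel}\le\alpha+\epsilon$ with probability at least $1-\delta$.

**Proof:** Given in Appendix 2, part I.

**Example:** Let $\alpha=0.05$, and suppose the false alarm rate must stay below $0.052$ with confidence $0.95$. By the normal approximation, split conformal prediction at this level withholds about 32,000 transactions. Peeling deletes 1,422.

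A prioritization should allow the budget to be chosen later. To obtain one, peel separately for each of $B$ budgets, always starting from $DB$. Place $x$ within a budget if the detectors for that budget and all larger ones flag it. The resulting sets are nested. By the union bound, with probability at least $1-\delta$ none exceeds its budget by more than $\ln(B/\delta)/K$.

Theorem 1 also gives a sample size bound for supervised learning.

**Corollary 2:** Suppose that $|T|\,a(T)\le d$ almost surely at every sample size, where $d$ is a positive integer. Put $L=\ln(1/\delta)$. For suitable $K$ and some

$$n\le\frac{d+\sqrt{2dL}+L}{\epsilon}+d+2,$$

we have $\mu_{\rm peel}\le\epsilon$ with probability at least $1-\delta$.

**Proof:** Given in Appendix 2, part I.

For a class of VC dimension $d$, the one-inclusion algorithm makes at most $d$ leave-one-out mistakes on any realizable sample [9]. Corollary 2 therefore learns every such class in the realizable setting, using a randomized predictor. The order $(d+L)/\epsilon$ is known [1]. The point here is that both leading coefficients equal one.

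## 4 Detector Assessment

A false alarm guarantee has value only if the detector still detects. The peeled samples are biased, so we compare them with independent samples of the same size.

For $T\sim N^j$ and $D\sim N^{j-1}$, the variables $a(T)$ and $\mu(D)$ have a common mean $\bar a_j$. Assuming $\bar a_j<1$, define the **fluctuation**

$$e_j=\frac{E|a(T)-\bar a_j|+E|\mu(D)-\bar a_j|}{2(1-\bar a_j)}.$$

For an exactly budgeted rule, $e_j=E|\mu(D)-\alpha|/(2(1-\alpha))$. We say that a variable $V$ has **scale** $s$ if $E\,e^{u(V-EV)}\le e^{u^2s^2/2}$ for all real $u$.

**Theorem 2:** Let $m\le j<n$.

(a) If $f$ is $\alpha$-budgeted, the law of $T_j$ has density at most $(1-\alpha)^{-K}$ with respect to $N^j$.

(b) For any rule, the total variation distance between the law of $T_j$ and $N^j$ is at most $e_{j+1}+\dots+e_n$.

(c) Let $f$ be exactly budgeted. Suppose that $\mu(D)$ has scale $s$ and $\pi(D)$ has scale $s'$ for independent samples of each size from $m$ to $n-1$. Then

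$$\big|E\,\pi(T_j)-E_{D\sim N^j}\,\pi(D)\big|\le\frac{2Kss'}{1-\alpha}.$$

**Proof:** Given in Appendix 2, part II.

By part (a), peeling multiplies miss probabilities by at most a factor that is independent of $n$. It therefore preserves detections that are sufficiently near certain.

Part (b) shows that peeling alters a full conformal rule only when there is something to repair. Fix $\epsilon$ and $\delta$, and let $n$ grow. If the original false alarm rate converges in probability to $\alpha$, each peeled sample becomes indistinguishable from an independent one. If it does not converge, Corollary 1 still holds.

Part (c) gives a rate. Suppose that $s$ and $s'$ are $O(n^{-1/2})$, and that each training transaction adds on the order of $1/n$ to the expected power. With $K\approx\sqrt n$ and $\delta$ fixed, the excess false alarm rate and the lost power are both $O(n^{-1/2})$. Withholding $K$ transactions instead gives the sum $K^{-1/2}+K/n$, which is at best of order $n^{-1/3}$. These assumptions affect only the power, and the false alarm guarantee does not use them.

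## 5 Lower Bounds and Interpretation

We now consider arbitrary procedures. They may know the rule completely and use unlimited computation. Each receives $m+K$ transactions and competes with a rule trained on $m$.

### 5.1 Preserving Near-Certain Detections

**Theorem 3:** Let $0<\alpha<\beta<1$, $K\ge1/\alpha$ and $m\ge32K^2/(1-\alpha)^2$. Put $t=K\ln\frac{1-\alpha}{1-\beta}$. There exist a finite space $S$, an $\alpha$-budgeted rule $f$ for samples of size $m$, a distribution $N_0$, and a finite family of pairs $(N,P)$ with the following properties.

(a) On every pair, $f$ has miss probability at most $\exp\big(-(1-\alpha)^2m/(32K^2)\big)$.

(b) If a procedure has miss probability at most $(1-\beta)/(4K)$ on every pair, then under $N_0$ its false alarm rate exceeds $\beta$ with probability at least

$$\frac{(1-\beta)\,e^{-t}}{100\,(t+2)}.$$

**Proof:** Given in Appendix 2, part III.

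For large $m$, the peeled detector meets the hypothesis of (b), by Theorem 2(a). Its failure probability is at most $e^{-t}$, by Corollary 1. Hence, for fixed $\alpha$ and $\beta$ and sufficiently large samples, the worst-case number of additional transactions needed to preserve near-certain detections with confidence $1-\delta$ is

$$K=(1+o(1))\,\frac{\ln(1/\delta)}{\ln\frac{1-\alpha}{1-\beta}}\qquad(\delta\to0).$$

The hard instance is a feature search of the kind considered in [10]. Its rule flags a transaction that is alone in exhibiting some feature.

### 5.2 Preserving Power on Every Problem

**Theorem 4:**

(a) Let $f$ be $\alpha$-budgeted for samples of size $m$. Its average over all subsamples of $DB$ of size $m$ has the same expected power as $f$ on every pair $(N,P)$. The false alarm rate of this average exceeds $\alpha+\epsilon$ with probability at most $e^{-2K\epsilon^2}$.

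(b) For each $\alpha$ there is a $c>0$ such that, for every $K$ and all sufficiently large $m$, some full conformal rule $f$ on a finite space has the following property. Suppose that a procedure's false alarm rate exceeds $\alpha+\epsilon$ with probability at most $\delta$, for every $N$. Then on some pair $(N,P)$, its expected power falls short of that of $f$ by at least

$$c/\sqrt K-\epsilon-4\sqrt\delta.$$

**Proof:** Given in Appendix 2, part IV.

Part (a) is a symmetrized form of progressive validation [5], included for comparison. By part (b), if $\delta\le\epsilon^2$ and the loss of power must never exceed $\epsilon$, then $K\ge c^2/(36\epsilon^2)$. Theorem 2 therefore cannot be made unconditional, for peeling or for any other method.

Part (b) also explains why the deletions must be adaptive. Any mixture over subsamples chosen independently of the data preserves expected power exactly, so it is subject to this bound.

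## 6 Future Work

Several questions remain open.

- The peeled detector is a mixture. Can a single training subsample be found efficiently that has the same guarantee?
- Full conformal rules retrain for each transaction. It would be useful to combine peeling with cheaper approximations, such as those of [3].
- Our treatment of several budgets peels once for each. Can one sequence of deletions serve them all at rate $1/K$?
- Audit trails are dependent in time, whereas the proof of (1) uses independence.

## References

[1] Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., and Zhivotovskiy, N., "Optimal PAC bounds without uniform convergence," *IEEE Symposium on Foundations of Computer Science*, 2023.

[2] Bates, S., Candès, E., Lei, L., Romano, Y., and Sesia, M., "Testing for outliers with conformal p-values," *Annals of Statistics*, vol. 51, 2023.

[3] Bhattacharyya, A., Zhang, B., and Barber, R. F., "Approximating full conformal prediction: distribution free guarantees via the tournament correction," arXiv:2605.29200, 2026.

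[4] Bian, M. and Barber, R. F., "Training-conditional coverage for distribution-free predictive inference," *Electronic Journal of Statistics*, vol. 17, 2023.

[5] Blum, A., Kalai, A., and Langford, J., "Beating the hold-out: bounds for K-fold and progressive cross-validation," *Conference on Computational Learning Theory*, 1999.

[6] Boucheron, S., Lugosi, G., and Massart, P., *Concentration Inequalities*, Oxford University Press, 2013.

[7] Bousquet, O., Hanneke, S., Moran, S., and Zhivotovskiy, N., "Proper learning, Helly number, and an optimal SVM bound," *Conference on Learning Theory*, 2020.

[8] Campi, M. C. and Garatti, S., "Compression, generalization and learning," *Journal of Machine Learning Research*, vol. 24, 2023.

[9] Haussler, D., Littlestone, N., and Warmuth, M. K., "Predicting {0,1}-functions on randomly drawn points," *Information and Computation*, vol. 115, 1994.

[10] Helman, P. and Bhangoo, J., "A statistically based system for prioritizing information exploration under uncertainty," manuscript, August 1996.

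[11] Ingster, Yu. I., "Some problems of hypothesis testing leading to infinitely divisible distributions," *Mathematical Methods of Statistics*, vol. 6, 1997.

[12] Kearns, M. and Ron, D., "Algorithmic stability and sanity-check bounds for leave-one-out cross-validation," *Neural Computation*, vol. 11, 1999.

[13] Kim, B. and Barber, R. F., "Black-box tests for algorithmic stability," *Information and Inference*, vol. 12, 2023.

[14] Liang, R. and Barber, R. F., "Algorithmic stability implies training-conditional coverage for distribution-free prediction methods," *Annals of Statistics*, vol. 53, 2025.

[15] Rosenbluth, M. N. and Rosenbluth, A. W., "Monte Carlo calculation of the average extension of molecular chains," *Journal of Chemical Physics*, vol. 23, 1955.

[16] Vovk, V., "Conditional validity of inductive conformal predictors," *Asian Conference on Machine Learning*, 2012.

[17] Vovk, V., Gammerman, A., and Shafer, G., *Algorithmic Learning in a Random World*, Springer, 2005.

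## Appendix 1: Summary of Terminology and Notation

$N$, $P$ – The mundane and phenomenon distributions on $S$.

$DB$ – A sample of $n=m+K$ independent draws from $N$.

$f(x;D)$ – The loss on $x$ after training on $D$.

$\mu(D)$, $\pi(D)$ – The means of $f(\cdot\,;D)$ under $N$ and $P$.

$a(T)$ – The leave-one-out loss on $T$.

$T_j$ – The peeled sample of size $j$.

$\mu_{\rm peel}$ – The average of $\mu(T_m),\dots,\mu(T_{n-1})$.

$e_j$ – The fluctuation at sample size $j$.

## Appendix 2: Technical Details

Throughout, $w(x;D)=1-f(x;D)$. We list $DB$ as $Z_1,\dots,Z_n$, and write $Z_{<j}$ for the sample formed by its first $j-1$ members.

### I. Proofs of Theorem 1 and its Corollaries

**Proof of Theorem 1:** Let $R$ be the product in (1). A run of peeling is specified by the distinct indices $(i_n,\dots,i_{m+1})$ that it deletes. Write $w_j=w(Z_{i_j};T_{j-1})$.

Runs in which some $a(T_j)=1$ contribute nothing to $ER$. In any other run, the weights at step $j$ sum to $j(1-a(T_j))$. Given $DB$, such a run has probability

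$$\prod_{j=m+1}^n\frac{w_j}{j\,(1-a(T_j))}. \tag{3}$$

For fixed indices, $Z_{i_j}$ is independent of $T_{j-1}$. Hence $\mu(T_{j-1})=1$ forces $w_j=0$ almost surely, and $R$ is well defined almost surely. Multiply (3) by $R$ and sum over runs, reading $0/0$ as $0$. The factors $1-a(T_j)$ cancel:

$$ER\le\frac{m!}{n!}\sum_{(i_n,\dots,i_{m+1})}E\prod_{j=m+1}^n\frac{w_j}{1-\mu(T_{j-1})}.$$

There are $n!/m!$ terms. They are equal, because the $Z_i$ are exchangeable and $f$ ignores the order of its sample. Taking $i_j=j$ gives

$$ER\le E\prod_{j=m+1}^n\frac{w(Z_j;Z_{<j})}{1-\mu(Z_{<j})}.$$

Given $Z_1,\dots,Z_{j-1}$, factor $j$ has mean 1 if $\mu(Z_{<j})<1$, and mean 0 otherwise. Integrating out $Z_n,\dots,Z_{m+1}$ in turn proves (1).

By Markov's inequality, $R\le1/\delta$ with probability at least $1-\delta$. On that event, the inequality of arithmetic and geometric means gives

$$(1-\mu_{\rm peel})^K\ge\prod_j\big(1-\mu(T_{j-1})\big)\ge\delta\prod_j\big(1-a(T_j)\big).$$

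This is the first inequality of (2). The second follows from $\delta^{1/K}\ge1-\ln(1/\delta)/K$. QED

**Proof of Corollary 1:** If $\mu_{\rm peel}\ge\beta$, then $\prod_j(1-\mu(T_{j-1}))\le(1-\beta)^K$, so $R\ge((1-\alpha)/(1-\beta))^K$. Markov's inequality gives the first statement. The second follows from (2). QED

**Proof of Corollary 2:** Let $m>d$. Since $a(T_j)\le d/j$,

$$-\sum_{j=m+1}^n\ln\big(1-a(T_j)\big)\le\sum_{j=m+1}^n\frac d{j-d}\le d\ln\Big(1+\frac K{m-d}\Big).$$

By (2) and $1-e^{-u}\le u$, with probability at least $1-\delta$,

$$\mu_{\rm peel}\le\frac{L+d\ln(1+K/(m-d))}K.$$

The right side decreases in both $K$ and $m$. Put $r=\sqrt{2L/d}$ and $n'=(d+\sqrt{2dL}+L)/\epsilon$, and take

$$m=d+\Big\lceil\frac{n'}{1+r}\Big\rceil,\qquad K=\Big\lceil\frac{rn'}{1+r}\Big\rceil.$$

Then $n\le n'+d+2$. Using $\ln(1+r)\le r(2+r)/(2(1+r))$, the bound is at most

$$\frac{(1+r)\big(L+d\ln(1+r)\big)}{rn'}\le\frac{L+L/r+d+dr/2}{n'}=\epsilon.$$

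QED

### II. Proof of Theorem 2

(a) At step $i$, each transaction is deleted with probability at most $1/(i(1-\alpha))$. Each sequence of deletions is therefore at most $(1-\alpha)^{-K}$ times as likely as under uniform deletion. Uniform deletion leaves a sample with law $N^j$.

For the other parts we need the effect of one step. Let $T$ have density $p$ with respect to $N^i$, where $p$ vanishes when $a(T)=1$. Let one step delete $z$ and leave $D$. Summing over the $i$ possible positions of $z$ shows that $(D,z)$ has density

$$\frac{p(D+z)\,w(z;D)}{1-a(D+z)} \tag{4}$$

with respect to $N^{i-1}\times N$.

(b) Let $\nu$ be the law with density $(1-a(T))/(1-\bar a_i)$ with respect to $N^i$. By (4), one step takes $\nu$ to the law $\nu'$ with density $(1-\mu(D))/(1-\bar a_i)$ with respect to $N^{i-1}$. Hence

$$TV(N^i,\nu)+TV(\nu',N^{i-1})=e_i.$$

Applying the same random step to two laws cannot increase their distance. Therefore

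$$TV(T_{i-1},N^{i-1})\le TV(T_i,\nu)+TV(\nu',N^{i-1})\le TV(T_i,N^i)+e_i.$$

The claim follows by induction from $T_n\sim N^n$.

(c) We use the transportation inequality [6, Chapter 4]: if $V$ has scale $s$ under a law $Q$, then

$$|E_{Q'}V-E_QV|\le s\sqrt{2\,KL(Q'\|Q)}.$$

Let $\kappa_i$ be the relative entropy of the law of $T_i$ with respect to $N^i$. It is finite by (a), and $\kappa_n=0$.

Compare the density (4), in which now $a\equiv\alpha$, with the reference density $w(z;D)/(1-\mu(D))$. Where $\mu(D)=1$, take the reference density to be 1. Under the reference law, $D\sim N^{i-1}$. Passing to marginals cannot increase relative entropy, so

$$\kappa_{i-1}\le\kappa_i+E\ln\frac{1-\mu(T_{i-1})}{1-\alpha}\le\kappa_i+\frac{\alpha-E\mu(T_{i-1})}{1-\alpha}\le\kappa_i+\frac{s\sqrt{2\kappa_{i-1}}}{1-\alpha}.$$

The last step uses $E\mu(D)=\alpha$ for independent samples.

It follows that $\sqrt{\kappa_{i-1}}\le\sqrt{\kappa_i}+\sqrt2\,s/(1-\alpha)$. Hence $\sqrt{2\kappa_j}\le2Ks/(1-\alpha)$. Applying the transportation inequality to $\pi$ completes the proof. QED

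### III. Proof of Theorem 3

Note that $K\ge2$. Put

$$\gamma=\frac{1-\alpha}{2K},\qquad 1-p=\frac{1-\beta}{1-\alpha}\Big(1+\frac1K\Big)^{-2},\qquad M=\Big\lfloor\frac{\gamma(1-p)^{1-m}}p\Big\rfloor.$$

The hypothesis on $m$ reads $m\ge8/\gamma^2$. The quantity inside the floor is at least

$$\gamma(1+1/K)^{2(m-1)}\ge\gamma(m/K)^2\ge256,$$

so rounding retains at least the fraction $255/256$ of it.

A transaction consists of binary features $x_0,\dots,x_M$. Under $N_0$ they are independent, with $Pr\{x_0=1\}=\alpha-2\gamma>0$ and $Pr\{x_i=1\}=p$ for $i\ge1$.

For $1\le i\le M$, let $N_i$ be $N_0$ conditioned on $x_i=0$. Let $P_i$ be $N_0$ conditioned on the set $H_i=\{x_0=1\text{ or }x_i=1\}$. The family consists of the pairs $(N_i,P_i)$. Direct calculation gives

$$N_0(H_i)=\beta+\frac{1-\beta}{K+1}.$$

Call a member of a sample $G$ **marked** if its feature 0 equals 1, or if for some $l\ge1$ it is the only member whose feature $l$ equals 1. The rule flags $x$ if $x$ is marked in $G=D+x$ and $G$ has at most $\alpha(m+1)$ marked members. This rule is $\alpha$-budgeted.

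(a) Let $D\sim N_i^m$ and $X\sim P_i$. Then $X$ is marked. Let $V$ be the number of members of $D$ with feature 0 equal to 1, plus the number of features $l\ge1$ that equal 1 in exactly one member of $D$. At most $V+1$ members of $D+X$ are marked.

The variable $V$ is a sum of independent indicators, and

$$EV\le(\alpha-2\gamma)m+Mmp(1-p)^{m-1}\le(\alpha-\gamma)m.$$

A miss requires $V>\alpha m-1\ge EV+\gamma m/2$. By Bernstein's inequality, this has probability at most $e^{-\gamma^2m/8}$, which is the stated bound.

(b) Let $F$ be the event that the alarm function produced by the procedure has mean greater than $\beta$ under $N_0$.

Suppose the procedure is trained on $N_i$. By Markov's inequality, with probability at least $1/2$ its power against $P_i$ is at least $1-(1-\beta)/(2K)$. Its mean under $N_0$ is then at least $N_0(H_i)-(1-\beta)/(2K)>\beta$, so $F$ occurs.

Now train on $N_0$. Let $E_i$ be the event that feature $i$ is zero throughout $DB$. Given $E_i$, the sample has law $N_i^{m+K}$, so $Pr\{F\mid E_i\}\ge1/2$.

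The number $U$ of events $E_i$ that occur is binomial, with mean $\lambda=M(1-p)^{m+K}$. Thus $E[U1_F]\ge\lambda/2$ and $EU^2\le\lambda+\lambda^2$. By the Cauchy–Schwarz inequality,

$$Pr\{F\}\ge\frac{\lambda}{4(1+\lambda)}. \tag{5}$$

Finally, $Kp\le-K\ln(1-p)\le t+2$ and $(1+1/K)^{2(K+1)}\le(3/2)^6$. Therefore

$$\lambda\ge\frac{255}{256}\cdot\frac{\gamma(1-p)^{K+1}}p\ge\frac{(1-\beta)e^{-t}}{24(t+2)}.$$

The last quantity is at most $1/48$, and the right side of (5) increases with $\lambda$. Substitution gives the claim. QED

### IV. Proof of Theorem 4

(a) The statement about power is immediate. Extend $f$ as in Section 2.2, and let $\bar\mu$ be the false alarm rate of the averaged detector. Put

$$W=\frac1K\sum_{j=m+1}^n\big(\mu(Z_{<j})-f(Z_j;Z_{<j})\big).$$

Given the past, each summand has mean zero and lies in an interval of length one. By Hoeffding's lemma, $E\,e^{uW}\le e^{u^2/(8K)}$.

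Given the unordered sample, each $\mu(Z_{<j})$ has mean $\bar\mu$, and each $f(Z_j;Z_{<j})$ has mean at most $\alpha$. Jensen's inequality then gives $E\,e^{u(\bar\mu-\alpha)}\le e^{u^2/(8K)}$ for $u>0$. Take $u=4K\epsilon$ and apply Markov's inequality.

(b) We use a sparse mixture at its detection boundary, of the kind studied by Ingster [11]. Let $S=\{-1,1\}^M$, let $N_0$ be uniform, and take $P=N_0$. Write $E_0$ for expectation when all transactions come from $N_0$.

The mundane process $N$ has independent features and is chosen at random. Independently, each feature is given mean $K^{-1/2}$ with probability $\rho$, and mean zero otherwise. Here

$$b=1+1/K,\qquad\rho^2=b^{-m}/M.$$

Averaged over $N$, a sample $A$ has the following density with respect to sampling from $N_0$:

$$\Lambda(A)=\prod_{l=1}^M\big(1+\rho(\ell_l(A)-1)\big),\qquad\ell_l(A)=\prod_{z\in A}\big(1+z_l/\sqrt K\big).$$

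Under $N_0$, each $\ell_l(A)$ has mean 1. If $A$ and $A'$ share $k$ draws, the covariance of $\ell_l(A)$ and $\ell_l(A')$ is $b^k-1$.

*The procedure.* We have

$$E_0\Lambda(DB)^2=\big(1+\rho^2(b^{m+K}-1)\big)^M\le\exp(b^K)\le e^e<16.$$

Let $\mu_0$ be the mean under $N_0$ of the alarm function produced. Since $P=N_0$, the expected power averaged over $N$ is $E_0[\Lambda(DB)\mu_0]$. The guarantee for $N_0$ and the Cauchy–Schwarz inequality give

$$E_0[\Lambda(DB)\mu_0]\le\alpha+\epsilon+4\sqrt\delta. \tag{6}$$

*The rule.* Let $f$ be the full conformal rule that gives $z\in G$ the score $\Lambda(G-z)$. By exchangeability, its expected power averaged over $N$ is

$$E_0\,\frac1{m+1}\sum_{z\in G}\Lambda(G-z)\,f(z;G-z),\qquad|G|=m+1. \tag{7}$$

The sum is the maximum of $\sum_zu_z\Lambda(G-z)$ over weights $u_z\in[0,1]$ with total $\alpha(m+1)$. It is therefore a continuous, nonnegative function of the scores.

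Fix $m$ and let $M\to\infty$. The $\ell_l$ are bounded and $\rho=O(M^{-1/2})$. Expand the logarithm to second order, and apply the central limit theorem and the law of large numbers. The vector $(\ln\Lambda(G-z))_{z\in G}$ converges in law to a Gaussian vector with means $-v/2$, variances $v$ and covariances $v-\tau^2$, where

$$v=1-b^{-m},\qquad\tau^2=1-1/b=1/(K+1).$$

The limiting scores thus have the form $C\exp(\tau\xi_i-\tau^2/2)$ for $i=0,\dots,m$. The $\xi_i$ are independent standard normal variables, and $C>0$ is independent of them and has mean 1.

By Fatou's lemma, the lower limit of (7) is at least $E[\exp(\tau\xi_0-\tau^2/2)\,u_0]$, where $u_0$ is the conformal weight of $\xi_0$ among $\xi_0,\dots,\xi_m$.

Let $q$ be the upper $\alpha$-quantile of the standard normal law. As $m\to\infty$, the weight $u_0$ converges in probability to the indicator of $\xi_0>q$. The expectation therefore tends to

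$$Pr\{\xi_0+\tau>q\}\ge\alpha+h\tau\ge\alpha+h/\sqrt{2K},$$

where $h>0$ is the minimum of the normal density on $[q-1,q]$.

Take $c=h/2$. For all sufficiently large $m$, and then sufficiently large $M$, the quantity (7) is at least $\alpha+c/\sqrt K$. Comparing with (6), the average shortfall in power is at least $c/\sqrt K-\epsilon-4\sqrt\delta$. Some $N$ attains at least the average. QED
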